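\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A note on the breakdown of diffusion limits\\ for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the step size of stochastic gradient descent tends to zero at a fixed noise level, and the gradients are Lipschitz, the iterates converge to a diffusion that depends on the noise only through its covariance. We ask whether convexity can replace the Lipschitz condition, and we find that it cannot. The conclusion holds for all strongly convex losses whose gradients have modulus of continuity $\rho$ if and only if $\int_0^1h\rho(h)^{-2}dh=\infty$. For every other modulus, the log-Lipschitz one included, the iterates can fail to converge, they can converge to a process that is not Markov, and their limit is not determined by any finite number of moments of the noise.
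\end{abstract}

\allowdisplaybreaks

\section{Introduction}

\emph{Stochastic gradient descent} (SGD) \cite{RM} is the standard method for minimizing an average
\begin{align*}
f(x):=\frac1n\sum_{i=1}^nf_i(x),\quad x\in\R^d,
\end{align*}
of \emph{loss functions}. Given a \emph{learning rate} $\eta>0$ and independent indices $\gamma_1,\gamma_2,\dots$, uniform on $\{1,\dots,n\}$, it reads
\begin{align}\label{sgd}
x_{k+1}=x_k-\eta\nabla f(x_k)-\eta\nabla\phi_{\gamma_{k+1}}(x_k),\qquad \phi_i:=f_i-f.
\end{align}
The last term is often replaced by a Gaussian vector with the same covariance, which leads to a stochastic differential equation (SDE) \cite{LTE}.

Lanconelli and Lauria \cite{LL} justified this replacement by freezing the noise level and letting the time step vanish. For Lipschitz gradients, and under a bound on the second derivatives of the covariance, they proved that the resulting recursion converges to the SDE. Closely related recursions were studied, with rates and under further regularity assumptions, in \cite{Cheng} and \cite{LMA}. In all these results the moments of the noise beyond the second disappear in the limit.

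For rougher coefficients one can still show, in considerable generality, that every limit point solves the SDE \cite{SV}, \cite{KL}. That equation may have many solutions \cite{Girsanov}, and the modulus of continuity which guarantees uniqueness in all dimensions was found by Watanabe and Yamada \cite{WY}. Non-uniqueness alone does not tell us what the recursion does. In the example of \cite{WY}, for instance, solutions branch only at a point that they cannot reach from elsewhere and that a recursion cannot leave, so the recursion selects one Markov solution regardless of the law of its noise. One could hope for such a canonical selection at least for convex losses, whose gradient flow is a contraction with no Lipschitz condition at all.

We therefore ask: \emph{for convex, continuously differentiable losses, does the recursion of \cite{LL} still converge to a diffusion, and does its limit still forget the law of the noise?} The purpose of this note is to show that convergence, the Markov property and independence of the higher moments are all lost as soon as the condition of \cite{WY} fails. We know of no earlier examples of this kind for convex losses.

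\section{Heuristic description of the mechanism and statement of the main result}

Fix a noise level $\bar\eta>0$ and put $\eps:=\sqrt{\eta\bar\eta}$. The recursion of \cite{LL} is
\begin{align}\label{rec}
x_{k+1}=x_k-\eta\nabla f(x_k)-\eps\nabla\phi_{\gamma_{k+1}}(x_k),
\end{align}
with $x_0$ deterministic; for $\eta=\bar\eta$ it is \eqref{sgd}. We say that it converges if $X^{(\eta)}_t:=x_{\lfloor t/\eta\rfloor}$ converges in distribution in the Skorokhod space as $\eta\to0$. The candidate limit is
\begin{align}\label{SDE}
dX_t=-\nabla f(X_t)dt+(\bar\eta\Sigma(X_t))^{1/2}dB_t,\qquad \Sigma:=\frac1n\sum_{i=1}^n\nabla\phi_i\nabla\phi_i^T.
\end{align}

Our losses behave like $\ell(|y|)$ times a quadratic form in $y$, where the curvature $\ell(r)$ grows slowly to infinity as $r\to0$. Informally, three things happen.
\begin{itemize}
\item The multiplicative noise pushes $\log|y|$ downwards at a speed of order $\ell^2$. If $\int_0 dr/(r\ell(r)^2)$ is finite, the solution of \eqref{SDE} reaches $y=0$ in finite time.
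\item The recursion follows only until its relative step $\eps\ell$ is of order one. It then hovers at that depth for order $1/\eta$ steps. There the central limit theorem does not govern the growth rates of the components of $y$, and a single moment of high order decides which component dominates.
\item A further coordinate, acting as a clock, reverses the push. Then $y$ returns to macroscopic size, in the direction it acquired while it was invisible.
\end{itemize}
Several ingredients are borrowed. Stabilization and destabilization by multiplicative noise are classical \cite{Kh}, and for SGD the first is known as stochastic collapse \cite{Chen}. That discretization can alter almost sure stability is discussed in \cite{HMY}, and the hovering is a stochastic analogue of the edge of stability of \cite{Cohen}. A clock coordinate was used in \cite{HHJ} to make the Euler scheme converge slowly.

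By a \emph{modulus} we mean a continuous, increasing, concave function $\rho$ on $[0,1]$ with $\rho(0)=0$. A map $V$ is \emph{$\rho$-continuous} if, for some $C$, we have $|V(x)-V(x')|\le C\rho(|x-x'|)$ whenever $|x-x'|\le1$.

\begin{theorem}\label{main}
Let $\rho$ be a modulus and $I:=\int_0^1h\rho(h)^{-2}dh$.
\begin{enumerate}
\item Assume that $I=\infty$. Then for all $d,n,\bar\eta,x_0$ and all losses with $\rho$-continuous gradients, convex or not, the recursion \eqref{rec} converges to the unique weak solution of \eqref{SDE}.
\item Assume that $I<\infty$ and let $p\ge2$ be an integer. There are three families $(f_i^+)$, $(f_i^-)$, $(f_i^\circ)$ of strongly convex losses on $\R^{10}$, with $\rho$-continuous gradients and of class $C^\infty$ outside a line, such that
\begin{align}\label{moments}
\frac1n\sum_{i=1}^n\nabla f_i^+(x)^{\otimes j}=\frac1n\sum_{i=1}^n\nabla f_i^-(x)^{\otimes j},\quad x\in\R^{10},\ 1\le j\le p,
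\end{align}
and such that for every $\bar\eta>0$ and $\delta\in(0,1)$ there is a starting point, off that line, for which:
\begin{enumerate}[label=(\alph*)]
\item the recursions for $(f_i^+)$ and $(f_i^-)$ converge, and their limit laws satisfy $\sup_E|\P^+(E)-\P^-(E)|\ge1-\delta$;
\item $\P^+$ is not the law of a Markov process, even a time inhomogeneous one;
\item the recursion for $(f_i^\circ)$ does not converge.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 follows from classical results and is included to show that part 2, which is our contribution, is sharp. For $\rho(h)=h\log^\alpha(1/h)$ near zero, part 1 applies when $0\le\alpha\le1/2$ and part 2 when $\alpha>1/2$. In particular the gradients in part 2 can be locally H\"older continuous of every order less than one. By \eqref{moments} the families $(f_i^\pm)$ have the same Gaussian Euler scheme, which therefore misses the limit of at least one of them. Matching $p$ moments instead of two does not help.
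\end{remark}

\begin{remark}
The covariance in part 2 is degenerate, as it must be, since a continuous positive definite $\Sigma$ gives weak uniqueness \cite{SV}. We have not minimized the dimension. Our starting points lie on a lower dimensional set preserved by the recursion, and we make no claim about generic ones.
\end{remark}

\section{Proof of Theorem \ref{main}}

We first recall the limit theorem that we need. We then construct the losses, estimate the recursion, and describe its limit points.

\subsection{A general result on limit points}

The following is the compactness part of the standard diffusion approximation theorem; see Section 11.2 of \cite{SV}, or Theorem 2.1 and Section 3 of \cite{KL}.

\begin{theorem}\label{general}
Let $V_0,\dots,V_n$ be continuous vector fields of at most linear growth with $V_1+\dots+V_n=0$, and let $u_{k+1}=u_k+\eta V_0(u_k)+\sqrt\eta\,V_{\gamma_{k+1}}(u_k)$, with $u_0$ fixed. Along any sequence $\eta\to0$ the processes $u_{\lfloor t/\eta\rfloor}$ are tight, and every limit point is a weak solution of
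\[
du_t=V_0(u_t)dt+n^{-1/2}\sum_{i=1}^nV_i(u_t)dB^i_t,
\]
where $B^1,\dots,B^n$ are independent real Brownian motions.
\end{theorem}

A $\rho$-continuous map has at most linear growth. Hence the limit points of \eqref{rec} solve
\begin{align}\label{SDE2}
dX_t=-\nabla f(X_t)dt-\sigma\sum_{i=1}^n\nabla\phi_i(X_t)dB_t^i,\qquad\sigma:=\sqrt{\bar\eta/n},
\end{align}
which has the same martingale problem as \eqref{SDE}.

\subsection{Construction of the losses}

From here until Section \ref{last} we assume $I<\infty$. We write $D:=r\,\partial/\partial r$. Constants $C$ and $O(\cdot)$ may depend on the losses and on $\bar\eta$, unless they are called absolute, but not on $\eta$ or $x_0$.

\begin{lemma}\label{ell}
There is a smooth decreasing function $\ell:(0,\infty)\to(3,\infty)$ with $\ell(0+)=\infty$ such that $r\ell(r)\le C\rho(r)$ for $r\le1$,
\begin{align}\label{ellbounds}
\ell(r)\le C\big(1+\log(1+1/r)\big),\qquad|D\ell|\le C,\qquad|D^2\ell|\le C/\ell,
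\end{align}
and
\[
F(r):=\int_0^r\frac{du}{u\,\ell(u)^2}<\infty .
\]
The functions $1/\ell$ and $D\ell/\ell$, extended by zero at $r=0$, are bounded Lipschitz functions of $F\in[0,\infty)$. In particular $1/\ell\le CF$.
\end{lemma}

\begin{proof}
The function $g(t):=e^t\rho(e^{-t})$ is nondecreasing by concavity, and $\int_0^\infty g^{-2}=I$. For $L\ge0$ put
\[
G(L):=\int_1^\infty\frac{t}{(t+L)^2}\,\frac{dt}{g(t)^2}.
\]
Then $G$ decreases to zero and $\int_0^\infty G\le I$. Since $1+L\le t+L\le t(1+L)$ for $t\geq1$, we have $G\ge C^{-1}(1+L)^{-2}$ and $|G^{(j)}|\le CG(1+L)^{-j}$ for $j=1,2$. Thus the $j$-th derivative of $G^{-1/2}$ is $O((1+L)^{1-j})$ for $j=0,1,2$. Define
\[
\ell(r):=3+G(L)^{-1/2},\qquad L=\log(1+1/r).
\]
Since $DL=-1/(1+r)$ and $D^2L=r/(1+r)^2\le C/(1+L)$, we get \eqref{ellbounds} and $F<\infty$. For $L\ge4$, integrating only over $[L/4,L/2]$ gives
\[
G(L)^{-1/2}\le Cg(L/2)\le Cg(\log(1/r))=C\rho(r)/r.
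\]
As $\rho(r)/r\ge\rho(1)$, this proves $r\ell\le C\rho$ on $(0,1]$. Finally, $d/dF=\ell^2D$, so the derivatives of $1/\ell$ and $D\ell/\ell$ with respect to $F$ are $-D\ell$ and $\ell D^2\ell-(D\ell)^2$. Both are bounded.
\end{proof}

Write $x=(z,y)\in\R\times\R^{3\times3}$. Let $y^1,y^2,y^3$ be the columns of $y$, let $r=|y|$ be its Frobenius norm, and put $\hat y=y/r$. We need the following objects.
\begin{itemize}
\item An orthonormal basis $A_1,\dots,A_5$ of the traceless symmetric $3\times3$ matrices. Let $e,v\in\R^3$ with $|e|=1$ and $v\perp e$. The functionals $A\mapsto\langle e,Ae\rangle$ and $A\mapsto\langle v,Ae\rangle$ are represented by the mutually orthogonal matrices $ee^T-\frac13\mathrm{Id}$ and $\frac12(ve^T+ev^T)$. Therefore
\begin{align}\label{iso}
\sum_j\langle e,A_je\rangle^2=\tfrac23,\quad\sum_j\langle v,A_je\rangle^2=\tfrac12|v|^2,\quad\sum_j\langle e,A_je\rangle\langle v,A_je\rangle=0,
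\end{align}
and consequently $\sum_j|A_je|^2=\frac53$.
\item A small absolute constant $\kappa>0$, fixed in Section \ref{onestep}, and the switch
\[
\vartheta(z,r):=1+\kappa\chi\big(z/b(r)\big),\qquad b(r):=\sqrt{r+r^2}.
\]
Here $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$.
\item An odd integer $m>p$ and the numbers $\zeta_j:=\kappa m^{-1/2}\cos(2\pi j/m)$, $1\le j\le m$. Expanding the cosine in exponentials shows that
\begin{align}\label{powers}
\sum_j\zeta_j^l\ \text{ is zero for odd }l<m,\text{ positive for }l=m,\text{ and never negative.}
\end{align}
\item A function $\psi(r)$. We take $\psi=1$ for $(f_i^+)$, $\psi=-1$ for $(f_i^-)$, and $\psi=\cos\log\log\ell$ for $(f_i^\circ)$.
\end{itemize}
For large constants $K$ and $M$ set
\[
f(z,y):=\tfrac K2\big((z-1)^2+r^2\big)+\tfrac M2\ell(r)r^2 .
\]
Let $f_i:=f+\phi_i$, where $\phi_1,\dots,\phi_n$, $n=m+15$, are the following functions in this order, extended by zero at $y=0$:
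\begin{align*}
&\text{type A:}&&\pm\tfrac12\ell\,\langle y,A_jy\rangle,&&j=1,\dots,5;\\
&\text{type B:}&&\tfrac12\xi\vartheta\ell\,r^2,&&\xi=-\tfrac23,\tfrac13,\tfrac13;\\
&\text{type C:}&&\tfrac12\zeta_j\psi\ell\,\big(|y^3|^2-|y^1|^2-|y^2|^2\big),&&j=1,\dots,m;\\
&\text{type D:}&&\pm\tfrac12|y^1|^2.
\end{align*}
They sum to zero, so $f$ is the average of the $f_i$.

\begin{lemma}\label{losses}
For suitable $K$ and $M$, the three families are strongly convex, smooth outside the line $\{y=0\}$, have $\rho$-continuous gradients, and satisfy \eqref{moments}.
\end{lemma}

\begin{proof}
Passing from $\psi=1$ to $\psi=-1$ replaces each $\zeta_j$ by $-\zeta_j$. By \eqref{powers} this does not change $\sum_i\nabla\phi_i^{\otimes l}$ for $l<m$, and \eqref{moments} follows.

We have $|D^j\partial_z^l\vartheta|\le C\kappa b^{-l}$ for $1\le j+l\le2$, with $C$ absolute. The functions $D(\psi\ell)$, $D^2(\psi\ell)$ and $\ell r/b$ are bounded by \eqref{ellbounds}. Hence the losses are $C^1$ everywhere, and for $y\ne0$
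\begin{align}\label{hess}
|\nabla_y^2\phi_i|\le C\ell,\quad|\partial_z\nabla\phi_i|\le C,\quad\nabla_y^2\big(\tfrac12\ell r^2\big)=\ell\,\mathrm{Id}+O(1),
\end{align}
with constants independent of $K$ and $M$. Taking first $M$ and then $K$ large, we obtain $\nabla^2f_i\ge\mathrm{Id}$ off the line. Strong convexity follows by continuity.

Let $|x-x'|\le1$ and $h:=|y-y'|$. To bound $\nabla f_i(x)-\nabla f_i(x')$ we may assume that $h>0$ and that the segment from $x$ to $x'$ avoids the line. Along it, $|y+t(y'-y)|\ge h|t-t_0|$ for some $t_0$. Also $\ell(u)\le\ell(h)+C\log(h/u)$ for $u\le h$. So \eqref{hess} yields
\[
|\nabla f_i(x)-\nabla f_i(x')|\le C|x-x'|+C\int_0^h\ell(u)du\le C|x-x'|+Ch\ell(h),
\]
which is at most $C\rho(|x-x'|)$.
\end{proof}

We start the recursion at $x_0=(z_0,y_0)$, where $y_0\ne0$ has three equal columns and $z_0=1-e^{Kt_*}$. The time $t_*\in(1,2)$ is chosen as follows. In the region $z\le0$ the equation for $y$ in \eqref{SDE2} does not involve $z$, and its coefficients are locally Lipschitz on $\{y\ne0\}$. Consider the time at which the solution of this autonomous equation, started at $y_0$, reaches zero. We take for $t_*$ any number that is not an atom of its law for any of the three families.

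\subsection{Estimates for the recursion}\label{onestep}

Put $s:=\eps\ell(r)$ and $\tilde\vartheta:=\vartheta+\frac12D\vartheta=1+O(\kappa)$. Differentiating the losses shows that a step with index $i$ acts on $y$ by
\begin{align}\label{step}
y\mapsto(\mathrm{Id}-sH_i-\eps R_i-\eta c)\,y,\qquad c:=K+M(\ell+\tfrac12D\ell).
\end{align}
Here $H_iy$ equals
\[
\pm A_jy,\qquad\xi\tilde\vartheta y,\qquad\zeta_j\psi\,y\,\mathrm{diag}(-1,-1,1),\qquad0
\]
for types A, B, C, D respectively. For types A, B, C the factor $R_i$ is a bounded scalar function, and for type D we have $R_iy=\pm y\,\mathrm{diag}(1,0,0)$. Moreover $\sum_iH_i=\sum_iR_i=0$, and $\|H_i\|\le1$ for small $\kappa$. Note that $\eps=s/\ell$ and $\eta c=O(s^2/\ell)$.

Suppose that $s\le\frac14$ and that $\eta$ is small. Then the operator in \eqref{step} is within $\frac12$ of the identity. It is either a left multiplication by an invertible matrix or a right multiplication by a positive diagonal one. So it preserves the property that \emph{the columns of $y$ are positive multiples of one unit vector $e$}. We only consider such $y$.

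Let $\Delta$ denote the increment in one step. The function $v\mapsto\log|\hat y-v|+\langle\hat y,v\rangle$ has gradient $O(|v|)$ on $|v|\le\frac12$. Comparing its values at $(sH_i+\eps R_i+\eta c)\hat y$ and at $sH_i\hat y$, and summing over $i$, we find
\begin{align}\label{logr}
\E[\Delta\log r\,|\,x]=s^2\Big(\frac\lambda n+O(1/\ell)\Big),\qquad\lambda:=s^{-2}\sum_i\log|\hat y-sH_i\hat y|.
\end{align}
Also $|\Delta\log r|\le\min(1,Cs)$. By \eqref{iso}, type A contributes to the last sum
\[
\frac12\sum_j\log\Big((1+s^2|A_je|^2)^2-4s^2\langle e,A_je\rangle^2\Big)=\frac{s^2}3+O(s^4).
\]
Type B contributes $-\frac13\tilde\vartheta^2s^2+\frac2{27}\tilde\vartheta^3s^3+O(s^4)$. Type C contributes $O(\kappa^2s^2)$, because $\sum\zeta_j=0$ and $\sum\zeta_j^2\le\kappa^2$. Thus, with absolute constants,
\[
\lambda=\frac{1-\tilde\vartheta^2}3+O(\kappa^2)+s\Big(\frac2{27}+O(s+\kappa)\Big).
\]
Recall that $\tilde\vartheta=1+\kappa$ for $z\le0$ and $\tilde\vartheta=1-\kappa$ for $z\ge b(r)$. We can therefore fix a small $s_*\le\frac18$, and then a much smaller $\kappa$, so that for all $s\le2s_*$
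\begin{align}\label{signs}
\lambda\ge\frac{s_*}{40}\ \text{ if }s\ge s_*,\qquad\lambda\le s-\frac\kappa2\ \text{ if }z\le0,\qquad\lambda\ge\frac\kappa2\ \text{ if }z\ge b(r).
\end{align}
Finally, $DF=\ell^{-2}$ and $D^2F=O(\ell^{-3})$, and $\ell$ changes by a bounded factor in one step. Taylor's formula in the variable $\log r$ and \eqref{logr} give
\begin{align}\label{Fstep}
\E[\Delta F\,|\,x]=\eta\big(\sigma^2\lambda+O(1/\ell)\big),\qquad|\Delta F|\le C\sqrt\eta/\ell.
\end{align}

We introduce two auxiliary processes. With $s_k:=\eps\ell(r_k)$, put
\[
S^{(\eta)}_t:=\eta\sum_{k<\lfloor t/\eta\rfloor}s_k.
\]
Let $q_0:=1$, let $q_{k+1}:=(1\mp\eps)q_k$ if $\phi_{\gamma_{k+1}}=\pm\frac12|y^1|^2$, and let $q_{k+1}:=q_k$ otherwise.

We say that a sequence $\eta\to0$ has \emph{sign} $\psi_*\in\{1,-1\}$ if $s\,|\psi(r)-\psi_*|\to0$ along it, uniformly over those $r$ for which $s\le2s_*$. For $(f_i^\pm)$ every sequence has sign $\pm1$. For $(f_i^\circ)$, the sequences defined by $\log\log(1/\eps)=2\pi j$ and by $\log\log(1/\eps)=2\pi j+\pi$ have signs $1$ and $-1$. Indeed, $\log\log(s/\eps)-\log\log(1/\eps)\to0$ uniformly for $s$ in compact subsets of $(0,\infty)$.

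\begin{lemma}\label{discrete}
Fix $t>0$ and let $k_t:=\lfloor t/\eta\rfloor$. Along a sequence of sign $\psi_*$:
\begin{enumerate}
\item with probability tending to one, $s_k\le2s_*$ for all $k\le k_t$;
\item $\max_{k\le k_t}\big|\log(|y^1_k|/|y_k^2|)-\log q_k\big|\to0$ in probability;
\item for some $c_t>0$, and with an error that vanishes in probability,
\[
\psi_*\,\eta\log\big(|y^2_{k_t}|/|y^3_{k_t}|\big)\ge c_t\big(S^{(\eta)}_t\big)^m-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\tau$ be the first $k$ with $s_k>2s_*$. For small $\eta$ there is $r_*<r_0$ with $\eps\ell(r_*)=s_*$. By \eqref{logr} and \eqref{signs} there is $\theta\in(0,1)$ such that, for small $\eta$, we have $\E[\Delta\log r\,|\,x]\ge\theta$ whenever $s_*\le s\le2s_*$. Put $Z_k:=(r_*/r_k)^\theta$. Since $e^{-\theta u}\le1-\theta u+\theta^2$ for $|u|\le1$, the conditional mean of $Z_{k+1}$ is at most $Z_k$ when $s_*\le s_k\le2s_*$. If $s_k<s_*$, then $Z_{k+1}\le3$. Hence $\E Z_{k\wedge\tau}\le1+3k$. On the other hand, $|D\ell|\le C$ implies $Z_\tau\ge\exp(\theta s_*/(C\eps))$. Markov's inequality gives $\P(\tau\le k_t)\to0$. In what follows we may thus stop the recursion at $\tau$.

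2. The ratio $|y^1|/|y^2|$ changes only at steps of type D, by the factor $1\mp\eps/(1-\eta c)$, and $\eta c=O(\eps)$. The difference in question therefore has increments $O(\eps^2)$. Their conditional mean is
\[
\frac1n\Big(\log\Big(1-\frac{\eps^2}{(1-\eta c)^2}\Big)-\log(1-\eps^2)\Big)=O(\eps^3).
\]
There are $O(\eps^{-2})$ steps, so Doob's inequality gives the claim.

3. The quantity $J:=\log(|y^2|/|y^3|)$ changes only at steps of type C. Its increments are bounded, and $\E[\Delta J\,|\,x]=n^{-1}\Gamma(s\psi)+O(\eps)$, where
\[
\Gamma(u):=\sum_j\log\frac{1+u\zeta_j}{1-u\zeta_j}=2\sum_{l\text{ odd}}\frac{u^l}l\sum_j\zeta_j^l .
\]
The function $\Gamma$ is odd and Lipschitz on $[-\frac14,\frac14]$. By \eqref{powers}, $\Gamma(u)\ge C^{-1}u^m$ for $u\ge0$. The martingale part of $\eta J_{k_t}$ is $O(\sqrt\eta)$ in $L^2$. Hence $\psi_*\eta J_{k_t}\ge C^{-1}\eta\sum_{k<k_t}s_k^m-o(1)$, and H\"older's inequality completes the proof.
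\end{proof}

\subsection{Description of the limit points}

Theorem \ref{general} applies to the pair $(x_k,q_k)$. Let $(X,q)$, with $X=(z,y)$, be a limit along a sequence of sign $\psi_*$. It solves \eqref{SDE2} together with
\begin{align}\label{q}
dq_t=-\sigma q_t\,(dB^{n-1}_t-dB^n_t).
\end{align}
By Lemma \ref{discrete}, $y^1_t=q_ty_t^2$ for all $t$. Let $T:=\inf\{t:y_t=0\}$.

\begin{proposition}\label{paths}
Almost surely:
\begin{enumerate}
\item $T\ne t_*$, and $r_t>0$ for all $t>t_*$;
\item if $T<t_*$, then $y=0$ on $[T,t_*]$, the ratio $\ell(r_t)^{-1}/(t-t_*)$ stays bounded as $t\downarrow t_*$, and $z_t>b(r_t)$ for all $t>t_*$ close enough to $t_*$;
\item if $T<t_*$, then on $(t_*,\infty)$ we have $y^3=0$ when $\psi_*=1$, and $y^1=y^2=0$ when $\psi_*=-1$.
\end{enumerate}
Moreover, $\P(T\le1)\ge1-\delta/2$ if $r_0$ is below a threshold depending only on the losses, $\bar\eta$ and $\delta$.
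\end{proposition}

\begin{proof}
\emph{The clock.} We have $\partial_z\phi_i=0$ for $z\le0$, so $|\partial_z\phi_i|\le C\max(z,0)$ by \eqref{hess}. Thus $z_t=1-e^{K(t_*-t)}$ on $[0,t_*]$, and $\P(T=t_*)=0$ by the choice of $t_*$. Afterwards $dz=K\,dt+z\,dY$ for a continuous semimartingale $Y$. Denoting the stochastic exponential by $\mathcal E$, we get
\begin{align}\label{clock}
z_t=K\int_{t_*}^t\frac{\mathcal E(Y)_t}{\mathcal E(Y)_u}\,du>0\ \text{ for }t>t_*,\qquad\lim_{t\downarrow t_*}\frac{z_t}{t-t_*}=K.
\end{align}

\emph{The radius.} Consider the Doob decomposition of $F(r_{k\wedge\tau})$. By \eqref{Fstep}, its predictable part and the predictable bracket of its martingale part have increments $O(\eta)$, as does $S^{(\eta)}$ before $\tau$. The martingale part has increments $O(\sqrt\eta)$. These processes are therefore tight with continuous limits, and along a subsequence they converge jointly with $X^{(\eta)}$. In the limit,
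\[
F_t:=F(r_t)=F_0+\int_0^t\beta_u\,du+N_t,\qquad S_t=\int_0^t\bar s_u\,du,
\]
where $|\beta|\le C$, $\bar s\ge0$, and $N$ is a continuous martingale with
\[
d\langle N\rangle_t\le C\ell(r_t)^{-2}dt\le CF_t^2dt.
\]
The sets of times $\{r_t>0\}$, $\{t<t_*\}$ and $\{z_t>b(r_t)\}$ are open, and $1/\ell$ is continuous on $[0,\infty)$. So \eqref{signs} and \eqref{Fstep} pass to the limit on their compact subintervals. For almost every $t$ we obtain that $\bar s_t=0$ if $r_t>0$, and that
\begin{align}
\beta_t&\le\sigma^2(\bar s_t-\kappa/2)+C/\ell(r_t)&&\text{if }t<t_*,\label{down}\\
\beta_t&\ge\sigma^2\kappa/2-C/\ell(r_t)&&\text{if }z_t>b(r_t).\label{up}
\end{align}
Put $\mu:=\sigma^2\kappa/4$, and choose $a>0$ such that $C/\ell(a)\le\mu$ for the constant in these two inequalities. We can write $dN=F\,d\tilde N$ with $d\langle\tilde N\rangle\le C\,dt$. With $\mathcal E_t:=\mathcal E(\tilde N)_t>0$, It\^o's formula gives
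\begin{align}\label{ac}
\frac{F_t}{\mathcal E_t}=F_0+\int_0^t\frac{\beta_u}{\mathcal E_u}\,du.
\end{align}
We can now argue path by path.

Suppose that $r_t=0$ for some $t>t_*$. By \eqref{clock} and \eqref{up}, $\beta\ge\mu$ near $t$. So the nonnegative function \eqref{ac} is strictly increasing near a point where it vanishes, which is impossible. This proves assertion 1.

Before $t_*$ we have $\beta\le-\mu$ whenever $0<r\le a$, by \eqref{down}. Hence \eqref{ac} cannot leave zero, and $r=0$ on $[T,t_*]$ if $T<t_*$. In that case \eqref{ac} also shows that $F_t/(t-t_*)$ is bounded as $t\downarrow t_*$, and we know that $1/\ell\le CF$. By the first bound in \eqref{ellbounds}, $r_t$ then tends to zero faster than any power of $t-t_*$. Together with \eqref{clock} this proves assertion 2.

\emph{The direction.} If $T<t_*$, then $\beta=0$ almost everywhere on $(T,t_*)$ by \eqref{ac}. So \eqref{down} forces $\bar s\ge\kappa/2$ there, and $S_t>0$ for $t\ge t_*$. Let $\psi_*=1$. The third part of Lemma \ref{discrete} shows that
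\[
S^{(\eta)}_t|y^3_{k_t}|\le S^{(\eta)}_t\,r_{k_t}\min\big(1,|y^3_{k_t}|/|y^2_{k_t}|\big)\to0\quad\text{in probability},
\]
so that $S_t|y^3_t|=0$. If $\psi_*=-1$ we get $S_t|y^2_t|=0$ in the same way, and $y^1=qy^2$. Assertion 3 follows by continuity of the paths.

\emph{The probability of collapse.} Since $d\langle\tilde N\rangle\le C\,dt$, there is $h\in(0,1)$, independent of $x_0$, such that $\frac12\le\mathcal E\le2$ on $[0,h]$ with probability at least $1-\delta/2$. Suppose that $2F_0<\min(F(a),\mu h)$. On that event, \eqref{ac} shows that $r_t<a$ and $F_t/\mathcal E_t\le F_0-\mu t/2$ for $t\le T\wedge h$. Hence $T<h$.
\end{proof}

\subsection{Proof of the main result}\label{last}

For part 2 we use the losses of Lemma \ref{losses}, and we take $r_0$ so small that the last assertion of Proposition \ref{paths} holds for all three families.

\begin{itemize}
\item \emph{Verification of part 1}: let $\omega(u):=u+\rho(\sqrt u\wedge1)^2$. This function is concave, because $\rho'(h)\rho(h)/h$ is nonnegative and nonincreasing. Since $\rho(h)\ge\rho(1)h$, the assumption $I=\infty$ gives $\int_0^1du/\omega(u)=\infty$. We have $|\nabla f_i(x)-\nabla f_i(x')|^2\le C\omega(|x-x'|^2)$ for all $x,x'$. If $X$ and $X'$ solve \eqref{SDE2} with the same noise and starting point, It\^o's isometry and Jensen's inequality give, on bounded time intervals,
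\[
\E|X_t-X'_t|^2\le C\int_0^t\omega\big(\E|X_u-X_u'|^2\big)du .
\]
By Osgood's lemma $X=X'$. Pathwise uniqueness implies uniqueness in law \cite{YW}, and Theorem \ref{general} yields the convergence.

\item \emph{Verification of the convergence in 2(a)}: let $\psi=\pm1$. We show that all limit points $(X,q)$ have the same law. The coefficients of \eqref{SDE2} and \eqref{q} are locally Lipschitz where $y\ne0$. By Proposition \ref{paths}, the path on $[0,t_*]$ is therefore a fixed function of $B^1,\dots,B^n$, and so is the whole path if $T>t_*$. Let $(\mathcal F_t)$ be the filtration of the weak solution. It remains to determine the law after $t_*$, given $\mathcal F_{t_*}$, on the event $\{T<t_*\}$.

On that event $y_t=r_te_tw_t^T$ for $t>t_*$, where $e_t$ is a unit vector and
\[
w_t=\frac{(q_t,1,0)^T}{\sqrt{1+q_t^2}}\ \text{ if }\psi=1,\qquad w_t=(0,0,1)^T\ \text{ if }\psi=-1.
\]
The Brownian motions of type A enter \eqref{SDE2} only through the combination $\sum_{j\le5}A_j(B^{2j-1}-B^{2j})=:\sqrt2\,\mathbf W$. Let $\Pi:=\mathrm{Id}-ee^T$, take an additional independent real Brownian motion $B^0$, and define, from time $t_*$ on,
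\[
dW^0:=\sqrt{3/2}\,\langle e,d\mathbf W\,e\rangle,\qquad d\tilde W:=\sqrt2\,\Pi\,d\mathbf W\,e+e\,dB^0 .
\]
By \eqref{iso} and L\'evy's characterization, $W:=(W^0,B^{11},\dots,B^n)$ and $\tilde W$ together form a standard $(\mathcal F_t)$-Brownian motion after $t_*$.

Apply It\^o's formula to $r$ and use \eqref{iso}. This shows that for $t>t_*$ the triple $(z,r,q)$ solves a closed system driven by $W$ alone, with coefficients that do not involve $e$ and are smooth on $\{r>0\}$. By Proposition \ref{paths},
\[
t_1:=\inf\{t>t_*:z_t\le b(r_t)\}>t_*.
\]
On $(t_*,t_1)$ the coordinate $z$ is deterministic and $\vartheta=1-\kappa$. There the diffusion and drift coefficients of $\log r$ are polynomials in $(\ell,D\ell,w)$, of degree at most one and two respectively in $(\ell,D\ell)$. Since
\[
dF=\ell^{-2}\,d\log r-\ell^{-3}D\ell\;d\langle\log r\rangle,
\]
the coefficients of the equation for $F$ are polynomials in $1/\ell$, $D\ell/\ell$ and $w$. By Lemma \ref{ell} they are bounded and Lipschitz in $F$, \emph{up to and including} $F=0$. Hence, until $t_1$, the process $F$ agrees with the unique strong solution started from zero at time $t_*$, and this determines $t_1$ as well. After $t_1$ we use local Lipschitz continuity and $r>0$. We conclude that $(z,r,q)$ is a fixed function of $q_{t_*}$ and of the increments of $W$.

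The vector $e$ is the direction of the column $u=y^2$ if $\psi=1$, and of $u=y^3$ if $\psi=-1$. This column satisfies $du=u\,dY'-\sigma\ell|u|\,\Pi\,d\tilde W$, where $Y'$ is a real semimartingale whose martingale part is driven by $W$. Therefore
\[
de=-\sigma\ell(r)\,\Pi\,d\tilde W-\sigma^2\ell(r)^2e\,dt .
\]
Let $\mathcal G$ be generated by $\mathcal F_{t_*}$ and $W$, and let $t'>t_*$. The increments of $\tilde W$ after $t'$ are independent of $\mathcal G\vee\mathcal F_{t'}$. Given this $\sigma$-algebra, $(e_t)_{t\ge t'}$ is thus a Brownian motion on the sphere, run with the $\mathcal G$-measurable clock $\sigma^2\int_{t'}^t\ell(r_v)^2dv$. By Proposition \ref{paths} this integral diverges as $t'\downarrow t_*$. Spherical Brownian motion converges to the uniform law, uniformly in its starting point. So, given $\mathcal G$, each $e_t$ is uniform, and $e$ is a Markov process with known transitions. This determines the law of $(X,q)$. The recursions for $(f_i^\pm)$ therefore converge, to laws $\P^\pm$.

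\item \emph{Verification of the separation in 2(a), and of 2(c)}: let $E$ be the event that the third column of $y$ vanishes at time $2$. By Proposition \ref{paths}, on $\{T\le1\}$ this event occurs if $\psi_*=1$ and does not occur if $\psi_*=-1$. So $E$ has probability at least $1-\delta/2$ under every limit along a sequence of sign $1$, and at most $\delta/2$ under every limit along a sequence of sign $-1$. This gives $\P^+(E)-\P^-(E)\ge1-\delta$. For $(f_i^\circ)$ there are sequences of both signs. Its recursion thus has two different limit points.

\item \emph{Verification of 2(b)}: let $\psi=1$. The event $E':=\{T\le1\}$ has positive probability. Up to a null set, it is the event that $X_1$ equals the deterministic point $(z_1,0)$. Before $T$ the column $y^2$ solves a homogeneous linear equation with locally bounded coefficients, so it does not vanish. On $E'$ we therefore have
\[
q_T=\lim_{t\uparrow T}\frac{|y^1_t|}{|y^2_t|},\qquad q_{t_*}=\lim_{t\downarrow t_*}\frac{|y^1_t|}{|y^2_t|}.
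\]
Thus $(T,q_T)$ is a function of $X$ before time $1$, and $q_{t_*}$ is a function of $X$ after time $1$. If $X$ were Markov, they would be independent given $E'$. However, by \eqref{q}, on $E'$ the conditional law of $\log q_{t_*}$ given $\mathcal F_T$ is normal, with mean $\log q_T-\sigma^2(t_*-T)$ and variance $2\sigma^2(t_*-T)$. Independence would force both $T$ and $q_T$ to be constant on $E'$. The geometric Brownian motion $q$ would then have an atom at a fixed positive time, which is impossible. \qed
\end{itemize}

\end{document}
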